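\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\Z{\mathcal{Z}}
\def\HH{\mathcal{H}}
\def\KL{\mathrm{KL}}
\def\Qh{\widehat Q}
\def\xh{\widehat{\mathbf{x}}}

\title{Non-Convex Learning from $m$-Bit Examples\\ at the Parametric Rate, in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic momentum methods drive the gradient of a non-convex training objective to zero, but the quantity of interest is the gradient of the population risk. With $n$ examples, the standard guarantees for it are of order $n^{-1/3}$, or $\sqrt{d/n}$ for a model with $d$ parameters. We prove that if each example is described by $m$ bits, then the minimax rate is $n^{-1/2}$, up to a factor polylogarithmic in $m$ and $n$. The upper bound holds for every differentiable Lipschitz loss that is bounded below. It does not depend on $d$, on smoothness, or on the initial optimality gap. More generally, for any training rule, including stochastic heavy-ball and Nesterov methods run for any number of steps, the sample can be converted into a surrogate distribution on which training generalizes at this rate. The main tool is an information inequality for messages that depend arbitrarily on the sample. The results are statistical: the learner knows the loss and is not computationally efficient.
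\end{abstract}

\section{Introduction}
Momentum entered optimization through the heavy-ball method~\cite{polyak} and Nesterov's accelerated method~\cite{nesterov}. Their stochastic versions, SHB and SNAG, are now standard alternatives to the stochastic gradient (SG) method for training neural networks. Yan et al.~\cite{yan} placed all three in one family, called SUM. For Lipschitz and smooth non-convex losses, they bounded both the gradient of the training objective and the uniform stability of the iterates. The first bound improves with the number of steps, while the second can grow exponentially.

The purpose of such a pair of bounds is a guarantee on unseen data, and the best possible guarantee has remained unclear. One pass of SUM over $n$ examples gives a population gradient of order $n^{-1/4}$. Variance reduction improves this to $n^{-1/3}$~\cite{spider,storm}. Uniform convergence gives about $\sqrt{d/n}$~\cite{mei}, which says nothing when there are more parameters than examples. For convex losses, in contrast, the rate is $n^{-1/2}$ up to logarithms in every dimension~\cite{foster19}. This leaves three questions.
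(i) Can non-convex losses also be learned to stationarity at the rate $n^{-1/2}$ when $d$ is large?
(ii) Must the generalization error grow with the length of training?
(iii) Does the answer depend on the momentum parameters?

We answer these questions under one further assumption: an example is a string of $m$ bits. This holds for any stored data, and the bounds depend on $m$ only through $\log m$. The contributions are as follows.
\begin{itemize}
\item For every differentiable $G$-Lipschitz loss that is bounded below, some learner achieves $\E\|\nabla F(\xh)\|\le G\,\mathrm{polylog}(mn)/\sqrt n$, where $F$ is the population risk. This is optimal up to the logarithmic factor (Theorem~\ref{thm:rate}).
\item For every training rule, the sample can be converted into a distribution $\Qh$ such that training on $\Qh$ has a gradient generalization error of the same order. For SUM, this error does not depend on the step size, the momentum parameters or the number of steps (Theorem~\ref{thm:sum}).
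\item Both results follow from a general fact. A known algorithm that makes $T$ adaptive statistical queries with tolerance $\tau$ can be simulated from $\tau^{-2}\,\mathrm{polylog}(mT/\tau)$ examples (Theorem~\ref{thm:tree}).
\end{itemize}

\section{More Related Work}
The stability analysis of SG is due to Hardt et al.~\cite{hrs}. Later work showed that Nesterov's method can be exponentially unstable on convex losses~\cite{attia}, and gave further stability bounds for stochastic momentum~\cite{lei}. Dimension-free uniform convergence of gradients is available for structured, norm-bounded classes~\cite{foster18}. Our results assume no such structure.

The rates $n^{-1/4}$ and $n^{-1/3}$ are optimal, under their respective smoothness assumptions, when $n$ counts local gradient queries to an unknown function~\cite{arjevani}. Those lower bounds do not apply to a learner that holds the examples and knows the loss. Foster et al.~\cite{foster19} drew this distinction and settled the convex case up to logarithms. Arora et al.~\cite{arora} noted that no non-convex sample lower bound beyond the convex one was known.

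The closest literature is adaptive data analysis~\cite{dwork}. Differential privacy answers $T$ adaptive queries from roughly $\min\{\sqrt T/\tau^2,\sqrt m/\tau^3\}$ examples~\cite{bassily}. A polynomial dependence on $T$ or $m$ is necessary when the analyst has private knowledge of the distribution~\cite{su,lyu}. Elder~\cite{elder} and Nissim et al.~\cite{nissim} study analysts without such knowledge, and the latter suggest that inefficient mechanisms might then do better. Livni~\cite{livni} asks how many examples are needed to supply accurate gradients to gradient descent, and raises the case of a fixed, known analyst. Theorem~\ref{thm:tree} treats that case.

Several ingredients are borrowed. Lemma~\ref{lem:pin} extends the pinning lemma~\cite{montanari,rt} to messages that depend on the sample. Its proof uses conditionally independent copies, as in~\cite{zy}, and is motivated by entropy lower bounds for key distribution~\cite{blundo}. Proposition~\ref{prop:tree} combines multiplicative weights~\cite{hr} with a reduction from vector to scalar queries in the spirit of~\cite{fgv}. Tests that depend on the model being tested appear in outcome indistinguishability~\cite{oi}. The backtracking walk in the proof of Theorem~\ref{thm:tree} adapts~\cite{feige,schulman}.

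The next section fixes the setting. We then reduce all training rules to one problem about decision trees, state three lemmas for that problem, and present the main results. The proofs are in the appendix.

\section{Momentum Methods and Training Rules}
\subsection{Notations and Setup}
Examples lie in a finite set $\Z$ with $|\Z|\le 2^m$, where $m\ge2$ is an integer. For a distribution $Q$ on $\Z$ and a scalar or vector function $\phi$, write $Q\phi=\sum_zQ(z)\phi(z)$. The loss $\ell(\x,z)$ is differentiable in $\x\in\R^d$, with $\|\nabla\ell(\x,z)\|\le G$. Define
\[
F_Q(\x)=\sum_{z}Q(z)\,\ell(\x,z).
\]
The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d.\ from an unknown distribution $P$, and $F=F_P$ is the population risk. A \emph{learner} is a randomized function of $S$. It may depend on $\Z$ and $\ell$, but not on $P$.

The letter $C$ denotes absolute constants that may change between occurrences. Logarithms, entropy $H$ and mutual information $I$ are in base $e$ unless indicated. We use the Donsker--Varadhan inequality,
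\begin{equation}\label{eq:dv}
\E_\mu X\le \KL(\mu\|\mu')+\log\E_{\mu'}e^X,
\end{equation}
and Hoeffding's lemma: if $|X|\le1$, then $\E e^{\lambda(X-\E X)}\le e^{\lambda^2/2}$.

\subsection{Stochastic Momentum Methods}
Given $\alpha>0$, $\beta\in[0,1)$ and $s\ge0$, SUM~\cite{yan} run on a distribution $Q$ draws $\zeta_i\sim Q$ independently and iterates
\[
\y_{i+1}=\x_i-\alpha\nabla\ell(\x_i,\zeta_i),\qquad
\y^s_{i+1}=\x_i-s\alpha\nabla\ell(\x_i,\zeta_i),\qquad
\x_{i+1}=\y_{i+1}+\beta(\y^s_{i+1}-\y^s_i),
\]
with $\y_0^s=\x_0$. The values $s=0$, $1$ and $1/(1-\beta)$ give SHB, SNAG and SG. Suppose $F_Q$ is $L$-smooth, $F_Q(\x_0)-\inf F_Q\le\Delta$, and $\alpha=\min\{\frac{1-\beta}{2L},\frac c{\sqrt{t+1}}\}$ for some $c>0$. Theorem~1 of~\cite{yan}, with the variance bounded by $G^2$, states that $\min_{i\le t}\E\|\nabla F_Q(\x_i)\|^2\le\mathrm{Opt}(t)$, where
\begin{equation}\label{eq:opt}
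\mathrm{Opt}(t)=\frac{2\Delta(1-\beta)}{t+1}\max\Big\{\frac{2L}{1-\beta},\frac{\sqrt{t+1}}c\Big\}
+\frac{cLG^2\big[2\beta^2((1-\beta)s-1)^2+(1-\beta)^2\big]}{(1-\beta)^3\sqrt{t+1}} .
\end{equation}

More generally, a \emph{training rule} assigns to each $Q$ a law $\mu_Q$ on $\R^d$, that of the model obtained by training on $Q$. Empirical risk minimization takes $Q$ to be the empirical distribution of $S$. We will choose $Q$ differently.

\section{A Unified View of Training Rules}
We want a distribution $Q$ that agrees with $P$ on the gradients at the models produced by training on $Q$ itself. To express this, a \emph{test family of size $k$} assigns to every distribution $Q$ functions $\phi_{Q,1},\dots,\phi_{Q,k}$ from $\Z$ to the unit ball of a Hilbert space. The space may depend on $Q$, and no continuity in $Q$ is assumed.

A \emph{query tree} of depth $T$ is a complete binary tree in which each internal node carries a function $\psi:\Z\to[-1,1]$. The two edges leaving a node are labeled $\sigma=\pm1$. The \emph{violation} of such an edge is $-\sigma P\psi$. A leaf is \emph{$\tau$-valid} for $P$ if every edge on the path to it has violation at most $\tau$.

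\begin{prop}\label{prop:tree}
Fix a test family of size $k$ and $\epsilon\in(0,1/2]$. There are $\tau\ge\epsilon/(C\sqrt{\log(1/\epsilon)})$ and a query tree of depth at most $k(m/\epsilon)^C$, with leaves labeled by distributions, such that the following holds. For every $P$, the label $Q$ of every $\tau$-valid leaf satisfies $\max_j\|(P-Q)\phi_{Q,j}\|\le\epsilon$.
\end{prop}

It remains to find a valid leaf. A union bound over the tree would require about $T/\tau^2$ examples. The next three lemmas replace the factor $T$ by a polylogarithm. In all three, $b=1+\lceil\log_2m\rceil$.

\begin{lemma}[Adaptive pinning]\label{lem:pin}
Let $\Theta$ be a random variable with finite range, and let $n=\nu^3$ for a positive integer $\nu$. Given $\Theta$, let $z_1,\dots,z_n,Z$ be i.i.d.\ in $\Z$. Let $Y=f(\Theta,z_1,\dots,z_n)$ take at most $e^D$ values. Then, for some $0\le t<n$,
\[
I(Y;Z\mid z_1,\dots,z_t)\le \frac{3bD}{\nu}+1 .
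\]
\end{lemma}
\noindent{\bf Remark:} If $Y$ depends only on $\Theta$, the chain rule gives the bound $D/n$. Here $Y$ may instead describe exactly what the sample has missed. The proof shows that if one such message is informative about $Z$, then suitable groups of $2,4,8,\dots$ messages are almost proportionally more informative. This must stop after $b$ doublings, because $Z$ has only $m$ bits.

\begin{lemma}\label{lem:ref}
Let $\HH$ be a set of at most $e^D$ real functions on $\Z$, and let $\nu$ be a positive integer. There is a map $S\mapsto Q_S$ from samples of size $\nu^3$ to distributions on $\Z$ such that, for every $P$,
\[
\E_S\max_{h\in\HH}\big[Ph-\log Q_Se^h\big]\le\frac{3bD}{\nu}+1 .
\]
\end{lemma}
\noindent{\bf Remark:} The bracket is the gain in log-likelihood from tilting $Q_S$ by $h$. The maximum is inside the expectation, so the bound also covers tilts chosen after seeing $S$.

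\medskip
A \emph{protocol} of length $N$ assigns a function $\psi_y:\Z\to[-1,1]$ to every $\pm1$ string $y$ of length less than $N$. Its \emph{ideal law} $\pi_P$ with bias $1/r$ is the law on $\{\pm1\}^N$ under which $y_t$ has conditional mean $P\psi_{y_{<t}}/r$. One can sample from $\pi_P$ exactly by spending a fresh example on each round.

\begin{lemma}\label{lem:sim}
Let $r\ge10$ and $0\le J\le r/6$ be integers, and let $N=r^{2J}$. For every protocol of length $N$ there is a learner that uses at most $37b^3r^{25}$ examples and outputs a string in $\{\pm1\}^N$ with the following property. For every $P$, the law $\widehat\pi_P$ of the output, averaged over the examples, satisfies
\[
\KL(\widehat\pi_P\|\pi_P)\le 5N/r^3 .
\]
\end{lemma}
\noindent{\bf Remark:} A constant error in one query costs about $1/r^2$ in divergence. The bound thus corresponds to errors in an $O(1/r)$ fraction of the rounds, although $N$ may be exponentially large in $r$.

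\section{Convergence Analysis for the Population Risk}
\subsection{Main results}
Backtracking removes the errors allowed by Lemma~\ref{lem:sim}.

\begin{thm}[Adaptive queries]\label{thm:tree}
Fix a query tree of depth $T\ge3$ and $\tau,\delta\in(0,1/2]$. If
\[
n\ge C\tau^{-2}\log^{31}(mT/\tau)\log(1/\delta),
\]
then there is a learner that, for every $P$, returns a $\tau$-valid leaf with probability at least $1-\delta$.
\end{thm}

\begin{thm}[Surrogate distribution]\label{thm:sur}
Fix a test family of size $k$ and $\epsilon,\delta\in(0,1/2]$. If
\begin{equation}\label{eq:n}
n\ge C\epsilon^{-2}\log^{32}(mk/\epsilon)\log(1/\delta),
\end{equation}
then there is a learner returning a distribution $\Qh$ such that, for every $P$, with probability at least $1-\delta$,
\[
\max_{j\le k}\big\|(P-\Qh)\phi_{\Qh,j}\big\|\le\epsilon .
\]
\end{thm}

\begin{thm}[Minimax rate of stationarity]\label{thm:rate}
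Let $n\ge2$. Suppose each $\ell(\cdot,z)$ is differentiable, $G$-Lipschitz and bounded below. There is a learner $\xh$ such that, for every $P$,
\[
\E\|\nabla F(\xh)\|\le \frac{CG\log^{17}(mn)}{\sqrt n}.
\]
Conversely, for every $L>0$ there is such a loss, $L$-smooth and with $d=1$ and $|\Z|=2$, for which every learner has $\sup_P\E\|\nabla F(\xh)\|\ge G/(32\sqrt n)$.
\end{thm}
\noindent{\bf Remark:} (i) For examples of length polynomial or quasi-polynomial in $n$, the minimax rate is therefore $G/\sqrt n$ up to powers of $\log n$, however many parameters the model has. This is the cost of estimating the gradient at one fixed point. (ii) The lower bound is a standard two-point argument, as in~\cite{foster19,arora}. The upper bound is the new part. (iii) The exponents of the logarithms have not been optimized.

\subsection{Generalization Error Analysis of SUM}
When a model is trained on $\Qh$, its training objective is $F_{\Qh}$, and generalization compares $F_{\Qh}$ with $F$.

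\begin{thm}[Generalization]\label{thm:sum}
Fix a training rule and let $n$ satisfy~\eqref{eq:n} with $k=2$. There is a learner $\Qh$ such that, for every $P$, with probability at least $1-\delta$,
\begin{equation}\label{eq:gen}
\E_{\x\sim\mu_{\Qh}}\|\nabla F(\x)-\nabla F_{\Qh}(\x)\|^2\le G^2\epsilon^2 .
\end{equation}
If $|\ell|\le M$, one can also ensure $\E_{\x\sim\mu_{\Qh}}|F(\x)-F_{\Qh}(\x)|^2\le M^2\epsilon^2$.

In particular, suppose $\ell$ is nonnegative and $L$-smooth, with $\ell(\x_0,z)\le\Delta$ for all $z$. Fix $\beta,s,t,c$, with $\alpha$ as for~\eqref{eq:opt}. There is a learner $\Qh$ such that, with probability at least $1-\delta$, SUM run on $\Qh$ satisfies
\[
\min_{i\le t}\E\big[\|\nabla F(\x_i)\|^2\mid\Qh\big]\le2\,\mathrm{Opt}(t)+2G^2\epsilon^2 .
\]
\end{thm}
\noindent{\bf Remark:} The first term tends to zero as $t$ grows, and the second does not depend on $t$, $\beta$ or $s$. Thus SHB, SNAG and SG all reach the optimal rate up to logarithms, which answers questions (ii) and (iii) for training on a surrogate. The surrogate depends on the training rule. The theorem makes no claim about training on the raw empirical distribution.

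\paragraph{More Discussion.}
The results extend to three neighboring settings.

\emph{Continuous examples.} Suppose $z\in[0,1]^p$ and $\|\nabla\ell(\x,z)-\nabla\ell(\x,z')\|\le GL_z\|z-z'\|_\infty$ for all $\x$, with $L_z\ge2$. Rounding the examples to a grid of mesh $1/(L_z\sqrt n)$ changes $\nabla F$ by at most $G/\sqrt n$. Theorem~\ref{thm:rate} then applies with $m=O(p\log(nL_z))$.

\emph{Accurate gradients along a trajectory.} Take one test for each of the first $t$ iterates of gradient descent on $F_Q$. Theorem~\ref{thm:sur} supplies all $t$ gradients to accuracy $G\epsilon$, from $\epsilon^{-2}\mathrm{polylog}(mt/\epsilon)$ examples. This answers the question of~\cite{livni} up to logarithms when the loss is known and the examples have $m$ bits. If $F$ is $L$-smooth and the step size is $1/L$, the descent lemma gives
\[
F(\x_{i+1})\le F(\x_i)-\tfrac1{2L}\|\nabla F(\x_i)\|^2+\tfrac1{2L}G^2\epsilon^2 .
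\]
The average of $\|\nabla F(\x_i)\|^2$ is then at most $2L(F(\x_0)-\inf F)/t+G^2\epsilon^2$. Here the individual losses need not be bounded below.

\emph{Non-differentiable losses.} Averaging a Lipschitz loss over a ball of radius $\varrho$ makes it differentiable. Theorem~\ref{thm:rate} then gives a point around which the average of $\nabla F$ over that ball is small, that is, a Goldstein stationary point. The sample size does not depend on $\varrho$.

\section{Conclusion}
For examples of $m$ bits, stationary points of the population risk can be learned at the rate $n^{-1/2}$, up to powers of $\log(mn)$, with no dependence on the number of parameters. Stochastic momentum methods attain this rate when trained on a suitable surrogate distribution. The construction solves a minimax problem of enormous size, so it is an existence result and not a practical method. This paper does not determine the best dependence on $\log m$, or whether an efficient learner can attain the same rate.

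\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
\bibitem{attia} A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. \emph{NeurIPS}, 2021.
\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{blundo} C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, M. Yung. Perfectly-secure key distribution for dynamic conferences. \emph{CRYPTO}, 1992.
\bibitem{storm} A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
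\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{oi} C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. \emph{STOC}, 2021.
\bibitem{elder} S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{feige} U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 1994.
\bibitem{fgv} V. Feldman, C. Guzm\'an, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{SODA}, 2017.
\bibitem{foster19} D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.
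\bibitem{foster18} D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. \emph{NeurIPS}, 2018.
\bibitem{hrs} M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{hr} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{lei} Y. Lei, Z. Wang, X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
\bibitem{livni} R. Livni. Making progress based on false discoveries. arXiv:2204.08809, 2022.
\bibitem{lyu} X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. \emph{STOC}, 2025.
\bibitem{mei} S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 2018.
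\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{nesterov} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 1983.
\bibitem{nissim} K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. \emph{NeurIPS}, 2023.
\bibitem{polyak} B. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 1964.
\bibitem{rt} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{schulman} L. Schulman. Coding for interactive communication. \emph{IEEE Trans. Inf. Theory}, 1996.
\bibitem{su} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
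\bibitem{yan} Y. Yan, T. Yang, Z. Li, Q. Lin, Y. Yang. A unified analysis of stochastic momentum methods for deep learning. \emph{IJCAI}, 2018.
\bibitem{zy} Z. Zhang, R. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inf. Theory}, 1998.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:tree}}
Let $A=\sqrt{2\log(400/\epsilon)}$, $\gamma=\epsilon/(32A)$, $\tau=\gamma/3$ and $K=\lceil C\gamma^{-2}\log(m/\gamma)\rceil$.

\paragraph{Scalar tests.} Fix $Q$ and $\phi=\phi_{Q,j}$. We construct a list of $3mK$ functions $\psi:\Z\to[-1,1]$ such that, for every $P$,
\begin{equation}\label{eq:list}
\|(P-Q)\phi\|>\epsilon\quad\Longrightarrow\quad (P-Q)\psi>3\gamma\ \text{ for some $\psi$ in the list.}
\end{equation}
Since $\Z$ is finite, we may assume that $\phi$ takes values in a Euclidean space. For a standard Gaussian vector $g$, let $\psi_g$ be $\langle g,\phi\rangle/A$ truncated to $[-1,1]$.

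Suppose $\|(P'-Q)\phi\|\ge\epsilon/2$. Then $\langle g,(P'-Q)\phi\rangle\ge\epsilon/4$ with probability at least $0.3$. This inner product differs from $A(P'-Q)\psi_g$ by at most $(P'+Q)(|\langle g,\phi\rangle|-A)_+$. The last quantity has expectation at most $2e^{-A^2/2}=\epsilon/200$, so it exceeds $\epsilon/8$ with probability at most $0.04$. Hence $(P'-Q)\psi_g\ge4\gamma$ with probability at least $1/4$.

There are at most $2^{mK}$ empirical distributions of $K$ points, and $2^{mK}(3/4)^{3mK}<1$. So some list of $3mK$ functions $\psi_g$ has this property: every such empirical $P'$ with $\|(P'-Q)\phi\|\ge\epsilon/2$ has $(P'-Q)\psi\ge4\gamma$ for some $\psi$ in the list.

Now let $\|(P-Q)\phi\|>\epsilon$, and let $P'$ be the empirical distribution of $K$ draws from $P$. By Chebyshev's and Hoeffding's inequalities, $\|(P'-P)\phi\|\le\epsilon/2$ and $(P'-P)\psi<\gamma$ for the whole list, except with probability at most $4/(K\epsilon^2)+3mKe^{-K\gamma^2/2}<1$. Any such $P'$ proves~\eqref{eq:list}.

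\paragraph{The tree.} Start with $Q$ uniform. Go through the $k$ lists belonging to $Q$, placing the function $(\psi-Q\psi-2\gamma)/3$ at the current node.
\begin{itemize}
\item On the edge $+1$, replace $Q$ by $Q'(z)\propto Q(z)e^{\gamma\psi(z)}$, and start on the lists of $Q'$.
\item On the edge $-1$, move to the next $\psi$. If the lists are exhausted, stop with label $Q$.
\end{itemize}
Also stop, with any label, once the number of updates exceeds $2m/\gamma^2$. Pad with zero functions so that all leaves have the same depth. This depth is at most $3mKk(2m/\gamma^2+1)\le k(m/\epsilon)^C$.

On the path to a $\tau$-valid leaf, an edge $+1$ implies $(P-Q)\psi\ge\gamma$, and an edge $-1$ implies $(P-Q)\psi\le3\gamma$. By Hoeffding's lemma, every update satisfies
\[
\KL(P\|Q)-\KL(P\|Q')=\gamma P\psi-\log Qe^{\gamma\psi}\ge\gamma(P-Q)\psi-\gamma^2/2\ge\gamma^2/2 .
\]
The initial divergence is at most $m$, so there are at most $2m/\gamma^2$ updates. The path therefore ends by exhausting the lists, and~\eqref{eq:list} gives the claim. \qed

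\section{Proof of Lemma~\ref{lem:pin}}
\paragraph{Copies of the message.} For $j=1,\dots,\nu$, choose a cut point $t_j$ uniformly from $\{(j-1)\nu^2,\dots,j\nu^2-1\}$, independently of everything else. Set $t_{\nu+1}=n$ and $S_j=(z_1,\dots,z_{t_j})$. All information quantities below are computed for fixed cut points. We write $\mathrm{Av}$ for the average over the cut points and over $j\in\{1,\dots,\nu\}$.

For $j\le\nu$ and $a\ge1$, let $Y_{j,a}$ be the value of $f$ on $\Theta$, on $S_j$, and on $n-t_j$ new examples. Given $\Theta$, all the new examples are independent of each other and of $z_1,\dots,z_n,Z$, and have the same law as these. For $1\le i\le b$, define
\[
N_i=2^{i-1},\qquad Y^i_j=(Y_{j,1},\dots,Y_{j,N_i}),\qquad W^i_j=(Y^i_1,\dots,Y^i_{j-1}),\qquad U^i_j=(S_j,W^i_j).
\]
Let $W^0_j$ be empty and $U^0_j=S_j$. Note that $W_j^i$ contains $W_j^{i-1}$, and that $U^i_{j+1}$ contains $(U^i_j,Y^i_j)$. Given $(\Theta,U^i_j)$, the variables $Y,Y_{j,1},Y_{j,2},\dots$ are i.i.d.\ and independent of $Z$. Put
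\[
\iota^i_j=\frac{1}{N_i}\,I(Y^i_j;Z\mid U^i_j).
\]

\paragraph{Earlier copies say little about $Z$.} Fix $j$ and $t_1,\dots,t_{j-1}$. The variable $W^i_j$ involves no $z_t$ with $t>(j-1)\nu^2$. For $(j-1)\nu^2\le t<j\nu^2$, the triples $(W^i_j,z_{\le t},Z)$ and $(W^i_j,z_{\le t},z_{t+1})$ therefore have the same law. By the chain rule,
\[
\sum_{t=(j-1)\nu^2}^{j\nu^2-1}I(W^i_j;Z\mid z_{\le t},W^{i-1}_j)\le H(W^i_j)\le\nu N_iD .
\]
Dividing by $\nu^2$ gives
\begin{equation}\label{eq:early}
\mathrm{Av}\,I(W^i_j;Z\mid U^{i-1}_j)\le N_iD/\nu .
\end{equation}

\paragraph{Current copies are nearly independent.} Let $i\ge2$. Split $Y^i_j$ into its two halves $A=Y^{i-1}_j$ and $A'$, and write $U=U^i_j$. By exchangeability and the chain rule,
\[
H(A'\mid U)\le N_{i-1}H(Y\mid U),\qquad
H(A'\mid A,U)\ge N_{i-1}H(Y\mid U,Y^i_j)\ge N_{i-1}H(Y\mid U^i_{j+1}).
\]
Thus $I(A;A'\mid U)\le N_{i-1}[H(Y\mid U^i_j)-H(Y\mid U^i_{j+1})]$. The right side telescopes in $j$, so
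\begin{equation}\label{eq:current}
\mathrm{Av}\,I(A;A'\mid U)\le N_{i-1}D/\nu .
\end{equation}

\paragraph{Doubling.} The chain rule gives
\[
I(A;Z\mid U^{i-1}_j)\le I(W^i_j;Z\mid U^{i-1}_j)+I(A;Z\mid U).
\]
It also gives $I(A';Z\mid U)\le I(A';A\mid U)+I(A';Z\mid A,U)$. By the symmetry between $A$ and $A'$,
\[
2I(A;Z\mid U)=I(A;Z\mid U)+I(A';Z\mid U)\le I(Y^i_j;Z\mid U)+I(A;A'\mid U).
\]
Combine the last two displays, divide by $N_{i-1}$, and apply~\eqref{eq:early} and~\eqref{eq:current}. This yields
\[
\mathrm{Av}\,\iota^{i-1}_j\le\mathrm{Av}\,\iota^i_j+\frac{2D}\nu+\frac{D}{2\nu},\qquad 2\le i\le b .
\]
At the top, $\iota^b_j\le H(Z)/2^{b-1}\le1$. At the bottom,
\[
I(Y;Z\mid S_j)=I(Y_{j,1};Z\mid S_j)\le I(W^1_j;Z\mid S_j)+\iota^1_j .
\]
Using~\eqref{eq:early} once more, we obtain $\mathrm{Av}\,I(Y;Z\mid S_j)\le3bD/\nu+1$. Some value of $t_j$ does at least as well as the average. \qed

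\section{Proof of Lemma~\ref{lem:ref}}
Let $n=\nu^3$ and $v=3bD/\nu+1$. Consider a game in which the learner chooses a map $S\mapsto Q_S$, and the adversary chooses $P$ together with a map $S\mapsto h_S\in\HH$. The learner pays
\[
\E_{S\sim P^n}\big[Ph_S-\log Q_Se^{h_S}\big].
\]
The learner's strategies form a compact convex subset of a Euclidean space. The payment is continuous and convex on this set.

Take any finitely supported mixture of adversary strategies. Let $\Theta$ be the strategy drawn, let $Y=h_S$, and let $Z$ be a further example from $P$. Choose $t$ by Lemma~\ref{lem:pin}, and let $Q_S$ be the conditional law of $Z$ given $z_{\le t}$. The expected payment is $\E[Y(Z)-\log Q_Se^Y]$. Apply~\eqref{eq:dv} conditionally on $(Y,z_{\le t})$ to bound it by
\[
\E\,\KL\big(\mathrm{Law}(Z\mid Y,z_{\le t})\,\big\|\,Q_S\big)=I(Y;Z\mid z_{\le t})\le v .
\]
By the minimax theorem, for every finite set of adversary strategies, one learner strategy pays at most $v$ against all of them. By compactness, one learner strategy pays at most $v$ against every adversary strategy. For a given $P$, let $h_S$ attain the maximum in the statement. \qed

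\section{Proof of Lemma~\ref{lem:sim}}
Write $\rho=1/r$, $R=r^2$, $\eta=\rho^3$ and $\nu=6br^8$. By induction on $J$, we construct learners with divergence at most $\kappa_JN$ for all protocols of length $N=R^J$ and all $P$.

If $J\le4$, use a fresh example $z_t$ in each round and draw $y_t$ with mean $\rho\psi_{y_{<t}}(z_t)$. This uses at most $r^8$ examples and gives $\kappa_J=0$. For $J\ge5$ we show that $\nu^3$ further examples give
\begin{equation}\label{eq:rec}
\kappa_J\le(1+6\rho)\kappa_{J-1}+10\rho^4 .
\end{equation}
Since $J\le r/6$, it follows that $\kappa_J\le10eJ\rho^4\le5\rho^3$. The number of examples is at most $J\nu^3+r^8\le37b^3r^{25}$. It remains to prove~\eqref{eq:rec}.

\paragraph{A shorter protocol.} Divide the rounds into $N'=N/R$ consecutive blocks of length $R$. Let $\HH$ consist of all functions
\[
\eta\sum_{i=1}^{N'}g_i\,\psi_{y_{<t_i}},\qquad y\in\{\pm1\}^N,\quad t_i\text{ in block }i,\quad g_i\in\eta\mathbb Z\cap[-2,2].
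\]
Then $\log|\HH|\le N\log2+N'\log(5r^5)\le N$. Apply Lemma~\ref{lem:ref} to a sample $S$ of size $\nu^3$, and set
\[
Q_1=Q_S,\qquad\Gamma=\max_{h\in\HH}\,[Ph-\log Q_1e^h].
\]
Since $N\ge2r^8$,
\begin{equation}\label{eq:gamma}
\E\Gamma\le N/(2r^8)+1\le N/r^8=\eta^2N' .
\end{equation}

Draw independent $u_1,\dots,u_N$ uniformly from $[-1,1]$, and an independent uniform position $t_i$ in each block. Let $\omega$ consist of $S$ and these draws. Given $\omega$ and a string $y'\in\{\pm1\}^{N'}$, process the blocks $i=1,\dots,N'$ in order:
\begin{enumerate}
\item For each round $t$ of block $i$, put $\psi_t=\psi_{y_{<t}}$ and $v_t=Q_i\psi_t$. Set $y_t=1$ if $u_t\le\rho v_t$, and $y_t=-1$ otherwise.
\item Round $y'_i-\rho v_{t_i}$ toward zero to a multiple $g_i$ of $\eta$. Set $Q_{i+1}(z)\propto Q_i(z)e^{\eta g_i\psi_{t_i}(z)}$.
\end{enumerate}
For fixed $\omega$, the function $\psi_{t_i}$ is determined by $y'_{<i}$. These functions therefore form a protocol of length $N'$. The learner obtains $y'$ by applying the induction hypothesis to this protocol with fresh examples, and outputs $y$.

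\paragraph{A reference law.} Let $\mathbb W$ be the resulting law of $(S,y,(t_i)_i,y')$. Let $\mathbb V$ be the law obtained when $y'$ instead follows the ideal law of the shorter protocol. The induction hypothesis holds for each $\omega$, so data processing gives
\[
\KL(\mathbb W\|\mathbb V)\le K':=\kappa_{J-1}N' .
\]
Put $p_t=P\psi_t$. Under $\mathbb V$, after $S$ is drawn, each block is generated in the following order. First come the bits $y_t$, with conditional means $\rho v_t$. Then comes the uniform position $t_i$. Last comes $y'_i$, with conditional mean $\rho p_{t_i}$.

Replace each mean $\rho v_t$ by $\rho p_t$ in this description. This gives a law $\mathbb V^\circ$ whose $y$-marginal is $\pi_P$. By data processing,
\begin{equation}\label{eq:target}
\KL(\widehat\pi_P\|\pi_P)\le\KL(\mathbb W\|\mathbb V^\circ)\le K'+\E\Lambda,
\qquad
\Lambda=\sum_{t=1}^N\log\frac{1+\rho v_ty_t}{1+\rho p_ty_t}.
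\end{equation}
Here and below, $\E$ without a subscript is taken under $\mathbb W$. Define
\[
\xi_t=p_t-v_t\in[-2,2],\qquad V=\sum_{t=1}^N\xi_t^2,\qquad V'=\sum_{i=1}^{N'}\xi_{t_i}^2 .
\]
We will use~\eqref{eq:dv} three times in the following form: if $\E_{\mathbb V}e^X\le1$, then $\E X\le K'$.

\paragraph{The sampled rounds.} The function $h=\eta\sum_ig_i\psi_{t_i}$ belongs to $\HH$. By Hoeffding's lemma,
\[
\log Q_1e^h=\sum_i\log Q_ie^{\eta g_i\psi_{t_i}}\le\eta\sum_ig_iv_{t_i}+2\eta^2N' .
\]
Hence $\sum_ig_i\xi_{t_i}\le\Gamma/\eta+2\eta N'$ on every outcome. Undoing the rounding adds at most $2\eta N'$. By~\eqref{eq:gamma},
\[
\E\sum_i(y'_i-\rho v_{t_i})\xi_{t_i}\le5\eta N' .
\]
Let $X_1=\rho\sum_i(\rho p_{t_i}-y'_i)\xi_{t_i}-\rho^2V'/2$. Hoeffding's lemma, applied to each $y_i'$ in turn, gives $\E_{\mathbb V}e^{X_1}\le1$. Since $\rho^2V'/2=X_1+\rho\sum_i(y'_i-\rho v_{t_i})\xi_{t_i}$, we get
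\begin{equation}\label{eq:one}
\tfrac12\rho^2\,\E V'\le K'+5\rho^4N' .
\end{equation}

\paragraph{All rounds.} For $a\in[0,4]$ we have $e^{-\rho a/2}\le1-\frac\rho2(1-\rho)a$. Under $\mathbb V$, the variable $\xi_{t_i}^2$ is a uniform choice among the values $\xi_t^2$ of its block. Therefore $X_2=\frac\rho2[(1-\rho)V/R-V']$ satisfies $\E_{\mathbb V}e^{X_2}\le1$. With~\eqref{eq:one}, this gives
\begin{equation}\label{eq:two}
(1-\rho)\frac{\rho^2\,\E V}{2R}\le(1+\rho)K'+5\rho^4N' .
\end{equation}

\paragraph{The likelihood ratio.} Under $\mathbb V$, the conditional mean of the $t$-th term of $\Lambda$ is the divergence between two signs with means $\rho v_t$ and $\rho p_t$. This is at most $\rho^2\xi_t^2/(2(1-\rho^2))$. The term is an affine function of $y_t$ with slope $\operatorname{artanh}(\rho v_t)-\operatorname{artanh}(\rho p_t)$, whose absolute value is at most $\rho|\xi_t|/(1-\rho^2)$. Since $\rho\le1/10$,
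\[
\frac1{1-\rho^2}+\frac\rho{(1-\rho^2)^2}\le1+2\rho .
\]
Hoeffding's lemma now shows that $X_3=\rho[\Lambda-(1+2\rho)\rho^2V/2]$ satisfies $\E_{\mathbb V}e^{X_3}\le1$. Hence
\begin{equation}\label{eq:three}
\E\Lambda\le K'/\rho+(1+2\rho)\,\tfrac12\rho^2\,\E V .
\end{equation}
Combining~\eqref{eq:target}, \eqref{eq:two} and~\eqref{eq:three}, and using $1/R=\rho^2$,
\[
\frac{\KL(\widehat\pi_P\|\pi_P)}{R}
\le(\rho^2+\rho)K'+\frac{1+2\rho}{1-\rho}\big[(1+\rho)K'+5\rho^4N'\big]
\le(1+6\rho)K'+10\rho^4N' .
\]
Dividing by $N'$ proves~\eqref{eq:rec}. \qed

\section{Proof of Theorem~\ref{thm:tree}}
Extend the tree below its leaves with zero functions. Define
\[
u=\frac{\tau}{4(1+\log_2(2T))},\qquad\theta(a)=2u(1+\log_2a),\qquad B=\lceil2u^{-2}\log(16T)\rceil ,
\]
so that $\theta(2T)=\tau/2$. A \emph{batch} is an element of $\Z^B$. A batch gives an empirical mean for each function, and hence an empirical violation for each edge.

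\paragraph{The walk.} We walk on the tree for $2T$ steps, starting at the root. The \emph{stack} is the path from the root to the current node. An edge last added in step $i_0$ has \emph{age} $i-i_0$ in step $i$. Each step receives answers to two binary questions about a batch:
\begin{enumerate}
\item Does some edge on the stack have empirical violation greater than $\theta(\text{its age})$?
\item What is the sign of the empirical mean of the function at the current node? (Zero counts as $+1$.)
\end{enumerate}
If the first answer is yes and the stack is nonempty, remove the top edge. Otherwise add the edge named by the second answer. At the end, output the leaf given by the first $T$ edges of the stack, or any leaf if the stack is shorter.

Call a batch \emph{accurate} for a step if its empirical means are within $u$ of the true means for all functions on the stack and at the current node. There are at most $2T$ such functions. By Hoeffding's inequality, a batch drawn from $P^B$ is accurate with probability at least $3/4$. Call an answer \emph{correct} if some accurate batch gives it, and call a step \emph{faulty} if either answer is incorrect. Let $\Phi$ be the number of faulty steps.

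\paragraph{If $\Phi\le T/20$, the output is $\tau/2$-valid.} Call step $i$ \emph{clean} if, in every interval of steps ending at $i$, at most a quarter of the steps are faulty. In particular, a clean step is not faulty.

Take the last step that is not clean, remove an interval witnessing this, and repeat on the steps before that interval. The intervals obtained are disjoint and cover all steps that are not clean. Hence there are at most $4\Phi\le T/5$ such steps.

We claim that at the start of a clean step $i$, every edge of age $a$ on the stack has violation at most $\theta(a)-u$. Suppose that some edge has a larger violation. Since $\theta(a)-u\ge u$, the step $i-a$ that added it was faulty. For $1\le a'\le a/2$, its violation exceeds $\theta(a')+u$. So each of the next $\lfloor a/2\rfloor$ steps either removed an edge or was faulty. Our edge survived, so at most half of these steps removed an edge. The interval $[i-a,i]$ thus contains at least $1+\frac12\lfloor a/2\rfloor>(a+1)/4$ faulty steps. This contradicts cleanness and proves the claim.

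By the claim, every accurate batch answers no to the first question in a clean step. Every clean step therefore adds an edge, and the stack has at least $i-2T/5$ edges after step $i$. The last clean step $i^*$ satisfies $i^*\ge9T/5$. From the start of step $i^*$ onward, the stack has at least $7T/5-1\ge T$ edges. Its first $T$ edges never change again, and by the claim their violations are at most $\theta(2T)=\tau/2$.

\paragraph{Supplying the answers.} Let $r=\lceil C\log T\rceil$, and let $N=r^{2J}$ be the least power of $r^2$ that is at least $4Tr^3$. For large enough $C$ we have $r\ge14000$ and $J\le r/6$. Put $w=\lfloor N/(4T)\rfloor$, so that $w\ge r^3$ and $N\le8Tw$.

Regard each question as a $\pm1$-valued function on $\Z^B$. Define a protocol on $\Z^B$ that repeats each question for $w$ rounds and gives the majority bit to the walk, breaking ties arbitrarily. Unused rounds carry the zero function.

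Consider the ideal law for $P^B$. If one answer to a question is incorrect, then all accurate batches give the other. Each of the $w$ bits then has bias at least $1/(2r)$ toward the correct answer. Given the past, a step is thus faulty with probability at most $2e^{-\lambda}$, where $\lambda=w/(8r^2)$. It follows that $e^{\lambda\Phi}$ has expectation at most $3^{2T}$ under the ideal law.

Now generate the bits with the learner of Lemma~\ref{lem:sim}, applied on $\Z^B$. By~\eqref{eq:dv},
\[
\E\Phi\le\frac{5N/r^3+2T\log3}{\lambda}\le\frac{340\,T}{r}\le\frac T{40}.
\]
By Markov's inequality, the output is $\tau/2$-valid with probability at least $1/2$. Since $|\Z^B|\le2^{mB}$, the number of examples used is at most
\[
37B\,(2+\log_2(mB))^3\,r^{25}\le C\tau^{-2}\log^{31}(mT/\tau).
\]

\paragraph{Confidence.} Repeat this $\lceil\log_2(2/\delta)\rceil$ times on disjoint samples. With probability at least $1-\delta/2$, some resulting leaf is $\tau/2$-valid. A further $C\tau^{-2}\log(T/\delta)$ examples estimate all violations on these paths to within $\tau/4$, with probability at least $1-\delta/2$. On both events, the leaf with the smallest maximal estimated violation is $\tau$-valid. \qed

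\section{Proof of Theorem~\ref{thm:sur}}
Apply Theorem~\ref{thm:tree} to the tree of Proposition~\ref{prop:tree}, and return the label of the leaf found. We have $\tau^{-2}\le C\epsilon^{-2}\log(1/\epsilon)$ and $\log(mT/\tau)\le C\log(mk/\epsilon)$, which gives~\eqref{eq:n}. \qed

\section{Proof of Theorem~\ref{thm:rate}}
\paragraph{Upper bound.} Let $\epsilon=C\log^{17}(mn)/\sqrt n$ and $\delta=1/n$. If $\epsilon>1/2$, the claim follows from $\|\nabla F\|\le G$. Otherwise~\eqref{eq:n} holds with $k=1$.

Each $F_Q$ is bounded below, because $\Z$ is finite. Hence $F_Q(\x)+G\epsilon\sqrt{1+\|\x\|^2}$ has a minimizer $\x_Q$, and $\|\nabla F_Q(\x_Q)\|\le G\epsilon$. Apply Theorem~\ref{thm:sur} to $\phi_Q(z)=\nabla\ell(\x_Q,z)/G$, and output $\xh=\x_{\Qh}$. With probability at least $1-\delta$,
\[
\|\nabla F(\xh)\|\le\|\nabla F_{\Qh}(\xh)\|+G\|(P-\Qh)\phi_{\Qh}\|\le2G\epsilon .
\]
Therefore $\E\|\nabla F(\xh)\|\le2G\epsilon+G/n$.

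\paragraph{Lower bound.} Let $h\ge0$ be the Huber function with $h'(x)=\max\{-G,\min\{G,Lx\}\}$. Put $\ell(x,z)=h(x-zG/L)$ for $z\in\{\pm1\}$. Let $P_\pm(1)=\frac12\pm a$ with $a=1/(8\sqrt n)$, and let $F_\pm$ be the two risks.

For $|x|\le G/L$ we have $|F_+'(x)-F_-'(x)|\ge2aG$. For $|x|>G/L$ we have $|F_\pm'(x)|\ge G/4$. So no $x$ satisfies both $|F'_+(x)|<aG$ and $|F'_-(x)|<aG$. Since $\KL(P_+\|P_-)\le22a^2$, Pinsker's inequality bounds the total variation distance between $P_+^n$ and $P_-^n$ by $1/2$. Under one of the two distributions, any learner therefore has $|F'(\widehat x)|\ge aG$ with probability at least $1/4$. This gives the bound $aG/4=G/(32\sqrt n)$. \qed

\section{Proof of Theorem~\ref{thm:sum}}
Let $\phi_{Q,1}(z)$ be the function $\x\mapsto\nabla\ell(\x,z)/G$, viewed as an element of $L^2(\mu_Q;\R^d)$. It has norm at most one, and
\[
G^2\|(P-Q)\phi_{Q,1}\|^2=\E_{\x\sim\mu_Q}\|\nabla F(\x)-\nabla F_Q(\x)\|^2 .
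\]
If $|\ell|\le M$, let $\phi_{Q,2}(z)=\ell(\cdot,z)/M\in L^2(\mu_Q)$, and otherwise let $\phi_{Q,2}=0$. Theorem~\ref{thm:sur} gives the first two claims.

For SUM, the assumptions on $\ell$ make~\eqref{eq:opt} applicable to every $Q$. Let $i(Q)\le t$ minimize $\E\|\nabla F_Q(\x_i)\|^2$ when SUM is run on $Q$, and let $\mu_Q$ be the law of $\x_{i(Q)}$. On the event~\eqref{eq:gen} for this training rule,
\[
\E_{\mu_{\Qh}}\|\nabla F\|^2\le2\,\E_{\mu_{\Qh}}\|\nabla F_{\Qh}\|^2+2\,\E_{\mu_{\Qh}}\|\nabla F-\nabla F_{\Qh}\|^2\le2\,\mathrm{Opt}(t)+2G^2\epsilon^2 ,
\]
which is the last claim. \qed

\end{document}
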